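# Equilibrium controls for Kihlstrom–Mirman preferences in continuous time: characterization, existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kihlstrom–Mirman preferences apply a nonlinear transform to lifetime utility and are time-inconsistent. A smooth solution of an extended Hamilton–Jacobi–Bellman system is known to yield an equilibrium. We prove a converse and solve the system. For Lipschitz, possibly degenerate dynamics, with a compact control set and growth bounds, a feedback control with continuous value and marginal values is an equilibrium if and only if it is optimal in an associated ordinary control problem. For bounded regular data, uniformly nondegenerate controlled volatility and a unique maximizer of the Hamiltonian, an equilibrium exists on every finite horizon. If the maximizer is Lipschitz, the equilibrium is unique among all admissible Borel feedback controls. Under exponential discounting, we determine the increasing transforms for which all such models have a strong equilibrium. Finally, we construct the equilibrium of the Black–Scholes consumption-investment problem with CRRA-CES utility, for every positive risk aversion and every non-unit elasticity of substitution. It is unique among strategies whose investment and consumption fractions are positive, bounded and bounded away from zero.

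## 1 Introduction

An agent with Kihlstrom–Mirman (KM) preferences ranks controls according to

$$
J(t,x,\mathbf u)=\mathbb E_{t,x}\Big[\Phi\Big(\int_t^T H\big(s,X_s,\mathbf u(s,X_s),t\big)\,ds+G(X_T,t)\Big)\Big]. \tag{1.1}
$$

The transform $\Phi$ goes back to Kihlstrom and Mirman (1974). It separates risk aversion from intertemporal substitution, at the price of time-consistency.

De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2024), henceforth DDHS, derived an extended Hamilton–Jacobi–Bellman (HJB) system for (1.1). Their main result is a verification theorem: a sufficiently smooth and integrable solution of the system yields an equilibrium. The theorem does not say whether a solution exists, or whether there are other equilibria. The December 2026 revision of DDHS leaves open both the necessity of the system and the existence of regular and strong equilibria (Remarks 3.5 and 3.3 there).

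We strengthen the verification theorem in three ways.

1. *Characterization.* Assume Lipschitz dynamics, a compact control set and growth bounds. Theorem 3.2 gives a necessary and sufficient condition for equilibrium. It needs only continuity of the value and of two marginal values, and allows the diffusion to degenerate.
2. *Well-posedness.* Assume bounded regular data, uniform ellipticity and a unique maximizer of the Hamiltonian. Theorem 3.3 gives an equilibrium on every finite horizon, in every dimension, with control in the volatility. If the maximizer is Lipschitz, the system has exactly one classical solution, and there is no other Borel equilibrium, up to null sets.
3. *Refinements.* In that setting the equilibrium is regular. Under exponential discounting and $\Phi'>0$, it is strong in every model exactly when $\Phi$ is affine, or $\Phi$ is exponential and the discount rate is zero (Theorem 3.5).

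The CRRA-CES example of DDHS has unbounded data, so we treat it separately. DDHS reduce it to a hierarchy of ordinary differential equations (ODEs). Their revision solves the hierarchy assuming uniform bounds on its truncations, or under a parameter condition when it terminates. Theorem 4.1 constructs the equilibrium without either condition, and proves uniqueness in a class that includes wealth-dependent fractions. Proposition 4.2 shows that a non-terminating hierarchy also has infinitely many solutions that are not equilibria.

**Related literature.** Consistent planning under KM preferences in discrete time is studied by Kihlstrom (2009) and Björk et al. (2021). In continuous time, the existence results known to us do not cover (1.1) with nonlinear $\Phi$. Yong (2012) and Wang et al. (2026) treat uncontrolled volatility, and Lei and Pun (2023) treat controlled volatility on short horizons.

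The closest work is Lü, Ma and Wang (2026a). For $\Phi(y)=y$, smooth bounded data, uniform ellipticity and a Lipschitz optimizer, they prove global well-posedness, with uniqueness among Hölder continuous feedback controls. The outline of our existence proof is theirs: estimate a diagonal derivative by Krylov–Safonov theory, insert it into a scalar Bellman equation, and find a fixed point.

A nonlinear $\Phi$ adds two difficulties. A nonlocal term now enters the maximization itself. Moreover, the auxiliary equation contains a variable $z$ without diffusion, and the equation for each $z$-derivative involves the next one. A pathwise identity lets us treat that next derivative as a bounded source.

Associating a time-consistent problem with an equilibrium is an idea of Björk et al. (2016). Lü, Ma and Wang (2026b) use such a problem for additive rewards and degenerate diffusions. Lindensjö (2019) proves necessity of an extended HJB system for equilibria assumed to be smooth. Strong and regular equilibria are due to Huang and Zhou (2021) and He and Jiang (2021), who test them by higher-order expansions, as we do. Reducing a CRRA problem to an integral equation follows Ekeland and Pirvu (2008).

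**Structure of the paper.** Section 2 sets up the model. Section 3 states the general results, and Section 4 treats consumption and investment. Section 5 concludes. The proofs are in Appendix A.

## 2 Kihlstrom–Mirman preferences

Fix $T>0$ and a compact set $U\subset\mathbb R^d$. A *control process* is a progressively measurable $U$-valued process $(u_s)$ on a filtered probability space carrying a Wiener process $W$. The state takes values in $\mathbb R^n$ and solves

$$
dX_s=\mu(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x. \tag{2.1}
$$

Put $\Sigma=\frac12\sigma\sigma^\top$ and $L^v\varphi=\mu(t,x,v)\cdot D\varphi+\operatorname{tr}(\Sigma(t,x,v)D^2\varphi)$ for $v\in U$. The rewards $H(s,x,v,\tau)$ and $G(x,\tau)$ are defined for all evaluation times $\tau\in[0,T]$. Along a path, set

$$
Y_s=\int_s^T H(\iota,X_\iota,u_\iota,s)\,d\iota+G(X_T,s),\qquad
Y'_s=\int_s^T \partial_\tau H(\iota,X_\iota,u_\iota,s)\,d\iota+\partial_\tau G(X_T,s).
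$$

Let $w(x)=\langle x\rangle:=(1+|x|^2)^{1/2}$. If $\mu$ and $\sigma$ are bounded, one may take $w(x)=e^{\langle x\rangle}$ instead. A function is *moderate* if it is bounded by $Kw(x)^K$ for some $K$. We assume throughout:

- **(A1)** $\mu$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(t,v)$.
- **(A2)** $H,G,\partial_\tau H,\partial_\tau G$ are continuous and moderate, and $\Phi\in C^1(I)$ for an open interval $I$. There is $K$ such that, for each $R\ge1$, the values of $Y_s$ on paths with $\sup w(X)\le R$ lie in a compact subset of $I$ on which $|\Phi|+|\Phi'|\le KR^K$.

**Definition 2.1.** A Borel map $\mathbf u:[0,T]\times\mathbb R^n\to U$ is *admissible* if (2.1) with $u_s=\mathbf u(s,X_s)$ has, for every $(t,x)$, a weak solution that is unique in law.

Constant controls are admissible. Admissible controls generate strong Markov processes and can be spliced at deterministic times (Stroock and Varadhan, 1979, Chapters 6 and 10). Given $\hat{\mathbf u}$, $\mathbf u$ and $t$, let $\mathbf u_h$ equal $\mathbf u$ before time $t+h$ and $\hat{\mathbf u}$ afterwards.

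**Definition 2.2.** An admissible $\hat{\mathbf u}$ is an *equilibrium* if, for all $t<T$, all $x$ and all admissible $\mathbf u$,

$$
\liminf_{h\downarrow0}\frac{J(t,x,\hat{\mathbf u})-J(t,x,\mathbf u_h)}{h}\ge0. \tag{2.2}
$$

It is *strong* if, for each such $(t,x,\mathbf u)$, the numerator is nonnegative for all small $h$. It is *regular* if this holds whenever $\mathbf u$ is continuous at $(t,x)$ and $\mathbf u(t,x)\ne\hat{\mathbf u}(t,x)$.

The value and the two *marginal values* of an admissible control are

$$
V^{\mathbf u}(t,x)=\mathbb E^{\mathbf u}_{t,x}[\Phi(Y_t)],\qquad
p^{\mathbf u}(t,x)=\mathbb E^{\mathbf u}_{t,x}[\Phi'(Y_t)],\qquad
q^{\mathbf u}(t,x)=\mathbb E^{\mathbf u}_{t,x}[\Phi'(Y_t)Y'_t].
$$

All three are moderate. Where it is defined, the auxiliary function of DDHS is

$$
f^{\mathbf u}(t,x,z,\tau)=\mathbb E^{\mathbf u}_{t,x}\Big[\Phi\Big(z+\int_t^T H(s,X_s,u_s,\tau)\,ds+G(X_T,\tau)\Big)\Big].
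$$

**The extended HJB system.** Write $\mathcal G^vf=L^vf+H(t,x,v,\tau)\partial_zf$. The system is

$$
\partial_tV+\sup_{v\in U}\{L^vV+p\,H(t,x,v,t)\}-q=0, \tag{S1}
$$

$$
\partial_tf+\mathcal G^{\hat{\mathbf u}}f=0, \tag{S2}
$$

$$
V(T,x)=\Phi(G(x,T)), \tag{S3}
$$

$$
f(T,x,z,\tau)=\Phi(z+G(x,\tau)). \tag{S4}
$$

Here $p=\partial_zf(t,x,0,t)$, $q=\partial_\tau f(t,x,0,t)$, and $\hat{\mathbf u}$ is an admissible control attaining the supremum. If $f=f^{\hat{\mathbf u}}$ and one may differentiate under the expectation, then $(p,q)=(p^{\hat{\mathbf u}},q^{\hat{\mathbf u}})$.

## 3 From verification to well-posedness

### 3.1 Characterization theorem

Fix an admissible $\hat{\mathbf u}$. Write $(V,p,q)=(V^{\hat{\mathbf u}},p^{\hat{\mathbf u}},q^{\hat{\mathbf u}})$ and

$$
\ell(t,x,v)=p(t,x)H(t,x,v,t)-q(t,x).
$$

The next lemma shows that, to first order, the agent behaves as if the reward were additive with rate $\ell$.

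**Lemma 3.1.** For $t\le t_1\le T$,

$$
V(t,x)=\mathbb E^{\hat{\mathbf u}}_{t,x}\Big[V(t_1,X_{t_1})+\int_t^{t_1}\ell(s,X_s,u_s)\,ds\Big]. \tag{3.1}
$$

If $p$ and $q$ are continuous, then, uniformly over admissible $\mathbf u$,

$$
J(t,x,\mathbf u_h)=\mathbb E^{\mathbf u}_{t,x}\Big[V(t+h,X_{t+h})+\int_t^{t+h}\ell(s,X_s,u_s)\,ds\Big]+o(h). \tag{3.2}
$$

**Theorem 3.2.** Assume (A1)–(A2), and let $V,p,q$ be continuous. The following are equivalent.

1. $\hat{\mathbf u}$ is an equilibrium.
2. (2.2) holds for all constant deviations.
3. From every $(t,x)$, $\hat{\mathbf u}$ maximizes $\mathbb E\big[\Phi(G(X_T,T))+\int_t^T\ell(s,X_s,u_s)\,ds\big]$ over all control processes.

If $V\in C^{1,2}$, they are also equivalent to:

4. $V$ solves (S1) with the coefficients $p,q$.

No differentiability of $f^{\hat{\mathbf u}}$ is required, and neither $\hat{\mathbf u}$ nor the deviations need be continuous.

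### 3.2 Existence and uniqueness

We now impose conditions on the data alone.

- **(B1)** $\mu,\sigma,H,\partial_\tau H$ are bounded and Lipschitz, and $\Sigma\ge\kappa\,\mathrm{Id}$ for some $\kappa>0$. The functions $G,\partial_\tau G$ are uniformly Lipschitz in $\tau$, and bounded in $C_b^3(\mathbb R^n)$ uniformly in $\tau$. Finally, $\Phi\in C^4(\mathbb R)$.

Let $K_0=T\|H\|_\infty+\|G\|_\infty$ and $\Pi=\Phi'([-K_0,K_0])$. For $P=(P_0,P_1,P_2)$, with $P_0\in\Pi$, $P_1\in\mathbb R^n$ and $P_2$ a symmetric matrix, define

$$
\mathcal H(t,x,v;P)=P_0H(t,x,v,t)+\mu(t,x,v)\cdot P_1+\operatorname{tr}(\Sigma(t,x,v)P_2).
$$

- **(B2)** $\mathcal H(t,x,\cdot\,;P)$ has a unique maximizer $\psi(t,x,P)$ in $U$.
- **(B3)** $\psi$ is Lipschitz on each set where $P$ is bounded.

A solution of (S1)–(S4) is *classical* if $V\in C^{1,2}$ is bounded and $f\in C^{1,2,1,1}$ is bounded for bounded $z$.

**Theorem 3.3.** Let $T$ and $n$ be arbitrary.

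1. Under (B1)–(B2), there is a continuous equilibrium $\hat{\mathbf u}$ whose value is $C^{1,2}$ and solves (S1) with $(p,q)=(p^{\hat{\mathbf u}},q^{\hat{\mathbf u}})$, the supremum being attained at $\hat{\mathbf u}$. Every equilibrium agrees Lebesgue-a.e. with one of this kind.
2. Under (B1)–(B3), every equilibrium agrees a.e. with a single Hölder continuous control $\hat{\mathbf u}$. The pair $(V^{\hat{\mathbf u}},f^{\hat{\mathbf u}})$ is the unique classical solution of (S1)–(S4). If state and noise are scalar, the closed-loop equation has a unique strong solution.

**Remark 3.4.** Suppose that $U$ is convex, $\Phi'>0$, $\mu$ and $\Sigma$ are affine in $v$, and $H$ is uniformly concave in $v$, with bounded Lipschitz $v$-gradients of $\mu,\Sigma,H$. Then (B2)–(B3) hold by strong concavity.

DDHS work with a scalar state and require strong solutions. The last assertion of Theorem 3.3 gives existence in that class, and condition 2 of Theorem 3.2 carries uniqueness over to it.

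### 3.3 Regular and strong equilibria

**Theorem 3.5.**

1. Under (B1)–(B2), the continuous equilibria of Theorem 3.3 are regular.
2. Fix $\delta\ge0$ and $\Phi\in C^4(\mathbb R)$ with $\Phi'>0$. Consider all models satisfying (B1)–(B3) with
$$
H=e^{-\delta(s-\tau)}H_0(s,x,v),\qquad G=e^{-\delta(T-\tau)}G_0(x).
$$
Each of them has a strong equilibrium if and only if either $\Phi$ is affine, or $\delta=0$ and $\Phi''/\Phi'$ is constant.

## 4 Application: Consumption-investment with CRRA-CES preferences

An agent invests a fraction $\pi$ of wealth in a stock and consumes at rate $kX$, so that

$$
dX_s=X_s(r+\lambda\pi-k)\,ds+X_s\sigma\pi\,dW_s,\qquad \lambda,\sigma>0.
$$

Let $\alpha>0$, $\rho<1$, $\rho\neq0$ and $\theta=(1-\alpha)/\rho$. The rewards are

$$
H=e^{-\delta(s-\tau)}(kx)^\rho,\qquad G=e^{-\delta(T-\tau)}x^\rho,\qquad \Phi(y)=\frac{y^\theta}{1-\alpha},
$$

with $\Phi(y)=\rho^{-1}\log y$ if $\alpha=1$. A *strategy* is an admissible feedback $(\pi,k)$ with values in some compact subset of $\mathbb R\times(0,\infty)$. Equilibria are tested against all strategies. For each such compact set, (A1)–(A2) hold in the variable $\xi=\log x$, with $w=e^{\langle\xi\rangle}$.

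Put

$$
\hat\pi=\frac{\lambda}{\alpha\sigma^2},\qquad
\nu=\frac{\delta-\rho(r+\lambda\hat\pi/2)}{1-\rho},\qquad
a(t)=e^{-\nu(T-t)}+\int_t^Te^{-\nu(s-t)}ds.
$$

The consumption fraction in the Epstein–Zin benchmark of DDHS is $1/a$. For a continuous $k:[0,T]\to(0,\infty)$, the strategy $(\hat\pi,k)$ gives $Y_t=x^\rho\mathcal Y_t$, where

$$
\mathcal Y_t=\int_t^Tk(s)^\rho e^{-\rho\int_t^sk}N_{t,s}\,ds+e^{-\rho\int_t^Tk}N_{t,T},
$$

$$
N_{t,s}=\exp\Big\{\big[\rho(r+\lambda\hat\pi-\tfrac12\sigma^2\hat\pi^2)-\delta\big](s-t)+\rho\sigma\hat\pi(W_s-W_t)\Big\}.
$$

Write $A_j(t)=\mathbb E[\mathcal Y_t^{\theta-j}]$ for $j\ge0$.

**Theorem 4.1.** For all parameters as above and every $T$, the following hold.

1. Exactly one continuous $\hat k>0$ satisfies
$$
k^{1-\rho}=A_1/A_0. \tag{4.1}
$$
The strategy $\hat{\mathbf u}=(\hat\pi,\hat k)$ is a regular equilibrium. Its value is $\Phi(x^\rho b(t)^{1-\rho})$, where $b(t)=\exp\int_t^T(\hat k-\nu)\,ds$.
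2. Every equilibrium with values in a compact subset of $(0,\infty)^2$ agrees a.e. with $\hat{\mathbf u}$.
3. $\hat{\mathbf u}$ is strong if and only if $\alpha+\rho=1$, that is, in Merton's case.
4. For $t<T$, the integral $\int_t^T(\hat k-1/a)\,ds$ has the sign of $1-\theta$.

For $\alpha\neq1$, the ODE hierarchy of DDHS consists of (4.1) together with

$$
A_j'+(\theta-j)\Big\{\Big[\rho(r+\lambda\hat\pi-k)-\delta-\tfrac12\rho(\alpha+j\rho)\sigma^2\hat\pi^2\Big]A_j+k^\rho A_{j+1}\Big\}=0,\qquad A_j(T)=1, \tag{4.2}
$$

for $j\ge0$, where the $A_j$ are now regarded as unknowns. The equilibrium moments solve it, but it need not determine them.

**Proposition 4.2.** Let $\theta\notin\{0,1,2,\dots\}$. Then $\hat k$ is smooth, and every smooth $k>0$ that equals $\hat k$ near $T$ is part of a solution of (4.1)–(4.2). Among these, only $k=\hat k$ gives an equilibrium.

## 5 Conclusions and outlook

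Under (B1)–(B3), the extended HJB system for KM preferences has one classical solution, and that solution accounts for every equilibrium. In the CRRA-CES problem, the equilibrium is determined by the scalar equation (4.1).

Our general results use a fixed compact control set, and well-posedness uses ellipticity. Some restriction on degeneracy is needed: Lü, Ma and Wang (2026b) show that continuous equilibria in their sense can fail to exist even for $\Phi(y)=y$. We do not treat the CRRA-CES problem with stochastic volatility, or uniqueness among strategies whose stock position may vanish.

## Appendix A: Proofs

The letter $C$ denotes a constant that may change from line to line. We use two standard bounds, valid for all $K,\varepsilon>0$ uniformly over control processes:

$$
\mathbb E\sup_s w(X_s)^K\le Cw(x)^K,\qquad
\mathbb P\Big(\sup_{s\le t+h}|X_s-x|>\varepsilon\Big)=O(h^K). \tag{A.1}
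$$

### A.1 Proof of Lemma 3.1

Write $H_s=H(s,X_s,u_s,s)$. On each path, $s\mapsto Y_s$ is Lipschitz with derivative $Y_s'-H_s$ a.e. Hence

$$
\Phi(Y_t)=\Phi(Y_{t_1})+\int_t^{t_1}\Phi'(Y_s)(H_s-Y'_s)\,ds. \tag{A.2}
$$

Take expectations under $\hat{\mathbf u}$ and condition the integrand on $\mathcal F_s$. The Markov property gives (3.1).

Next use (A.2) under $\mathbf u_h$, with $t_1=t+h$. In the integrand, replace $(Y_s,Y'_s)$ by $(Y_{t+h},Y'_{t+h})$. On $\{\sup w(X)\le R\}$ the error tends to zero uniformly, by (A2) and uniform continuity. Its expectation on the complement is uniformly small for large $R$, by (A.1).

The conditional expectation of the new integrand given $\mathcal F_{t+h}$ is $p(t+h,X_{t+h})H_s-q(t+h,X_{t+h})$. By continuity and (A.1), this differs from $\ell(s,X_s,u_s)$ by $o(1)$ in $L^1$, uniformly in $s$ and $\mathbf u$. This proves (3.2). ∎

### A.2 Proof of Theorem 3.2

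By (3.2), condition 2 says that, for all $v\in U$, $t<T$ and $x$,

$$
\limsup_{h\downarrow0}\frac1h\Big(\mathbb E^v_{t,x}\Big[V(t+h,X_{t+h})+\int_t^{t+h}\ell(s,X_s,v)\,ds\Big]-V(t,x)\Big)\le0. \tag{A.3}
$$

Condition 1 clearly implies condition 2. So does condition 3: use $v$ until $t+h$ and $\hat{\mathbf u}$ afterwards, and apply (3.1).

We now show that (A.3) implies, for every control process and $t\le t_1\le T$,

$$
V(t,x)\ge\mathbb E\Big[V(t_1,X_{t_1})+\int_t^{t_1}\ell(s,X_s,u_s)\,ds\Big]. \tag{A.4}
$$

By Lemma 3.1, this gives conditions 1 and 3.

First take a constant $v$, and let $\varphi(t,x)$ be the right side of (A.4). It is continuous and moderate. Choose $K$ with $|V-\varphi|=o(w^K)$ at infinity, and then $\Lambda$ with $L^vw^K<\Lambda w^K$. For $\varepsilon>0$, put $F=V-\varphi+\varepsilon e^{-\Lambda t}w^K$. By (A.3), the Markov property and Itô's formula,

$$
\limsup_{h\downarrow0}h^{-1}\big(\mathbb E^v_{t,x}F(t+h,X_{t+h})-F(t,x)\big)<0\qquad(t<t_1).
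$$

The function $F$ tends to infinity with $|x|$, so it attains its minimum on $[0,t_1]\times\mathbb R^n$. The last inequality excludes a minimum with $t<t_1$. Since $F(t_1,\cdot)>0$, we have $F>0$. Letting $\varepsilon\downarrow0$ proves (A.4) for $v$.

Successive conditioning extends (A.4) to adapted step processes with finitely many values. These approximate any control process in $ds\otimes d\mathbb P$-measure, and the states then converge uniformly in probability (Krylov, 1980, Section 3.2). Continuity and (A.1) give (A.4) in general.

Finally, let $V\in C^{1,2}$. Apply Itô's formula up to the exit from a ball around $x$; by (A.1), stopping causes an error $o(h)$. Then (A.3) is equivalent to the left side of (S1) being nonpositive. The same computation in (3.1) shows that this continuous function is always nonnegative. Thus conditions 2 and 4 are equivalent. ∎

### A.3 Estimates for nondegenerate diffusions

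In this subsection, $\mu,\sigma$ are bounded and $\Sigma\ge\kappa\,\mathrm{Id}$. We write $C^\beta$ and $C^{2+\beta}$ for the parabolic Hölder spaces of bounded functions on $[0,T]\times\mathbb R^n$. Put

$$
m=4(n+1),\qquad \|g\|_t=\sup_y\|g\|_{L^m([t,T]\times B_1(y))},\qquad \mathsf j\phi=(\phi,D\phi,D^2\phi).
$$

We use the following published results.

**(F1)** *Krylov's estimate* (Krylov, 1980, Chapter 2). For every control process, $\mathbb E\int_t^T|g|(s,X_s)\,ds\le C\|g\|_{L^{n+1}([t,T]\times\mathbb R^n)}$. Consequently,

$$
\Big(\mathbb E\int_t^Tg^2(s,X_s)\,ds\Big)^{1/2}\le C\|g\|_t.
$$

To see this, split space into unit cubes, apply Cauchy–Schwarz on each, and sum using the Gaussian bound on the probability of visiting a cube.

**(F2)** *Krylov–Safonov estimate* (Krylov and Safonov, 1980; see Krylov, 2023, Section 3, for this form). Let $R\le1$ and $|x-y|\le R/3$. Suppose a Borel set $E$ fills at least a fraction $\varepsilon>0$ of $[t+R^2,t+2R^2)\times B_R(y)$. Started at $(t,x)$, the process $(s,X_s)$ spends expected time at least $c(\varepsilon)R^2>0$ in $E$ before leaving $[t,t+2R^2)\times B_R(y)$. The constant does not depend on the control.

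**(F3)** *Bellman equations* (Lieberman, 1996, Chapter XIV; compare Lü, Ma and Wang, 2026a, Lemma 3.4). Let $\mathcal L^v$ be uniformly elliptic operators, possibly with zero-order terms. Suppose their coefficients and the sources $g^v$ are continuous in $v$ and uniformly bounded in $C^\beta$. For terminal data in $C_b^3$, the equation $\partial_t\phi+\sup_v\{\mathcal L^v\phi+g^v\}=0$ has a unique solution in $C^{2+\gamma}$, for some $\gamma\in(0,\beta]$. The exponent and the norm are controlled by $n$, $T$, $\beta$ and the bounds on the data.

**(F4)** *Linear equations* (Ladyzhenskaya et al., 1968, Chapter IV). For a single operator $\mathcal L$, (F3) holds with $\gamma=\beta$. Moreover, for $\phi\in C^{2+\beta}$,

$$
\|\partial_t\phi\|_t+\|\mathsf j\phi\|_t\le C\big(\|\partial_t\phi+\mathcal L\phi\|_t+\|\phi(T,\cdot)\|_{C_b^2}\big),
$$

with $C$ independent of $t$. This follows from the global $L^m$ estimate applied to $e^{-\langle x-y\rangle}\phi$.

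**(F5)** *Weak solutions.* Every Borel feedback admits a weak solution (Krylov, 1980, Section 2.6). Continuous feedback controls are admissible, and their laws converge weakly when the controls converge locally uniformly (Stroock and Varadhan, 1979, Theorems 7.2.1 and 11.1.4).

The first lemma is the usual consequence of (F2).

**Lemma A.1.** Let $\mathbf u$ be admissible. Let $\varphi,g$ be moderate Borel functions with $\varphi(T,\cdot)\in C^2$ and

$$
\varphi(t,x)=\mathbb E^{\mathbf u}_{t,x}\Big[\varphi(T,X_T)+\int_t^Tg(s,X_s)\,ds\Big].
$$

There are $\beta\in(0,1)$ and $C$, independent of $\mathbf u$ and $y$, such that

$$
\|\varphi\|_{C^\beta([0,T]\times B_1(y))}\le C\Big(\sup_{[0,T]\times B_3(y)}(|\varphi|+|g|)+\|\varphi(T,\cdot)\|_{C^2(B_3(y))}\Big).
$$

*Proof.* The representation also holds with $T$ replaced by a stopping time. We use only times up to the exit from $B_3(y)$. Subtracting $\varphi(T,\cdot)$ and changing $g$ accordingly, we may assume $\varphi(T,\cdot)=0$. Extend $\varphi,g$ by zero after $T$, and let $X$ continue as a Brownian motion.

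For $x_0\in B_1(y)$ and $R\le1$, let $Q_R=[t_0,t_0+3R^2]\times\overline B_R(x_0)$. Let $M$ and $\omega$ be the supremum and the oscillation of $\varphi$ on $Q_R$. Changing signs if necessary, $\varphi\le M-\omega/2$ on a set $E$ that fills at least half of $[t_0+\frac43R^2,t_0+2R^2)\times B_R(x_0)$.

Take $(t,x)\in Q_{R/3}$, and let $\vartheta$ be the exit time from $[t,t+2R^2)\times B_R(x_0)$. For $s\in[t,t+2R^2]$, stopping at $s\wedge\vartheta$ gives

$$
M-\varphi(t,x)\ge\tfrac\omega2\,\mathbb P\big(s<\vartheta,\ (s,X_s)\in E\big)-2R^2\sup_{Q_R}|g|.
$$

Average over $s$ and apply (F2) with $\varepsilon=1/3$. We obtain $\operatorname{osc}_{Q_{R/3}}\varphi\le(1-c)\omega+2R^2\sup_{Q_R}|g|$ with $c>0$. Iteration proves the claim. ∎

**Lemma A.2.** Let $\mathbf u$ be an equilibrium with $V^{\mathbf u},p^{\mathbf u},q^{\mathbf u}$ continuous. Let $\widetilde V\in C^{1,2}$ be a moderate solution of (S1), (S3) with the coefficients $p^{\mathbf u},q^{\mathbf u}$. Then $\widetilde V=V^{\mathbf u}$, and $\mathbf u$ attains the supremum a.e.

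*Proof.* Choose a Borel maximizer in (S1) and a corresponding weak solution. By Itô's formula, its payoff in condition 3 of Theorem 3.2 is $\widetilde V$. Hence $V^{\mathbf u}\ge\widetilde V$.

Let $g\ge0$ be the amount by which $\mathbf u$ misses the supremum. Itô's formula and (3.1) give $\widetilde V-V^{\mathbf u}=\mathbb E^{\mathbf u}\int_t^Tg\,ds$. Both sides therefore vanish for every starting point, and (F2) forces $g=0$ a.e. ∎

**Lemma A.3.** Let $\mathcal L$ be uniformly elliptic with $C^\gamma$ coefficients. Let $\phi\in C^{2+\gamma}$, let $\Delta\ge0$ be bounded and measurable on $[0,T]$, and suppose that

$$
|\partial_t\phi+\mathcal L\phi|\le K\big(|\mathsf j\phi|^2+\Delta(t)\big)\quad\text{a.e.} \tag{A.5}
$$

There is $\varepsilon_0>0$, independent of $\phi$, $\Delta$ and $t$, such that $|\mathsf j\phi|\le\varepsilon_0$ on $[t,T]\times\mathbb R^n$ implies

$$
\|\partial_t\phi\|_t+\|\mathsf j\phi\|_t\le C\big(\|\Delta\|_t+\|\phi(T,\cdot)\|_{C^2_b}\big). \tag{A.6}
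$$

Moreover, $\phi$ and $\Delta$ vanish identically if $\phi(T,\cdot)=0$ and

$$
\Delta(t)\le K\big(\|\mathsf j\phi\|_t+\|\Delta\|_t\big)\quad\text{for all }t. \tag{A.7}
$$

*Proof.* For (A.6), apply (F4) and absorb the term $CK\varepsilon_0\|\mathsf j\phi\|_t$ into the left side.

For the second claim, let $t_*$ be the smallest time such that $\phi=0$ on $[t_*,T]\times\mathbb R^n$. Since $\phi\in C^{2+\gamma}$, (A.6) applies for all $t\ge(t_*-\eta)^+$, for some $\eta>0$. For these $t$, (A.7) gives $\Delta(t)^m\le C\int_t^T\Delta^m\,ds$. Gronwall's lemma yields $\Delta=0$ there, and (A.6) yields $\phi=0$. Thus $t_*=0$. ∎

### A.4 Proof of Theorem 3.3

*Step 1: Estimates independent of the control.* Let $\mathbf u$ be admissible and $f=f^{\mathbf u}$. All bounds below are uniform for $z$ in bounded sets. Fix $(z,\tau)$, and apply (3.1) to the transform $\Phi(z+\cdot)$ and the rewards with $\tau$ frozen:

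$$
f(t,x,z,\tau)=\mathbb E^{\mathbf u}_{t,x}\Big[\Phi(z+G(X_T,\tau))+\int_t^TH(s,X_s,u_s,\tau)\,\partial_zf(s,X_s,z,\tau)\,ds\Big]. \tag{A.8}
$$

In this identity $z$ is a parameter, no longer a degenerate state variable.

The law of $X$ does not depend on $(z,\tau)$. Differentiating the definition of $f$ shows that $\partial_z^jf$ for $j\le3$, and $\partial_z^j\partial_\tau f$ for $j\le2$, are bounded and Lipschitz in $(z,\tau)$, uniformly in $\mathbf u$. Differentiating (A.8) then represents each of

$$
f,\quad\partial_zf,\quad\partial_\tau f,\quad\partial_{zz}f,\quad\partial_{z\tau}f
$$

as in Lemma A.1, with a bounded source and terminal data in $C_b^2$. These five functions are therefore bounded in $C^\beta$, uniformly in $\mathbf u$.

Now set $z=0$ and $\tau=t$. We find that $V^{\mathbf u}$ is continuous and that, for a constant $C_0$ independent of $\mathbf u$,

$$
(p^{\mathbf u},q^{\mathbf u})\in\mathcal K:=\{(p,q):\ p\text{ is }\Pi\text{-valued},\ \|p\|_{C^\beta}+\|q\|_{C^\beta}\le C_0\}.
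$$

*Step 2: Existence.* For $(p,q)\in\mathcal K$, (F3) gives a solution $V$ of (S1), (S3), bounded in $C^{2+\gamma}$ uniformly over $\mathcal K$. By (B2) and compactness of $U$, the map $\psi$ is continuous. Thus $\mathbf u=\psi(t,x,p,DV,D^2V)$ is continuous, hence admissible. Define $\Gamma(p,q)=(p^{\mathbf u},q^{\mathbf u})\in\mathcal K$.

The set $\mathcal K$ is convex, and compact for locally uniform convergence. Suppose $(p_i,q_i)\to(p,q)$. By compactness and the uniqueness in (F3), $\mathsf jV_i\to\mathsf jV$ locally uniformly. Hence $\mathbf u_i\to\mathbf u$ locally uniformly, and the laws converge by (F5). The path functionals defining $p^{\mathbf u_i},q^{\mathbf u_i}$ are uniformly bounded, and converge uniformly on compact sets to continuous limits. So $\Gamma(p_i,q_i)\to\Gamma(p,q)$ pointwise, and therefore in $\mathcal K$.

The Schauder–Tychonoff theorem gives a fixed point. At any fixed point, Itô's formula and (3.1) show that $V=V^{\mathbf u}$. By Theorem 3.2, $\mathbf u$ is an equilibrium.

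*Step 3: Every equilibrium comes from a fixed point.* Let $\mathbf u$ be any equilibrium. By Step 1, $(p^{\mathbf u},q^{\mathbf u})\in\mathcal K$. By Lemma A.2 and (B2), $\mathbf u$ agrees a.e. with the continuous control that Step 2 attaches to this pair. By (F1), the two controls generate the same laws and rewards. Thus the pair is a fixed point, and part 1 is proved.

*Step 4: Smoothness of $f$.* Assume (B3) from now on. Let $\hat{\mathbf u}$ come from a fixed point, and let $f=f^{\hat{\mathbf u}}$. Then $\hat{\mathbf u}\in C^\gamma$. The sources in (A.8) and in its first derivatives are

$$
H\partial_zf,\qquad H\partial_{zz}f,\qquad H\partial_{z\tau}f+\partial_\tau H\,\partial_zf.
$$

They belong to $C^\gamma$ by Step 1. By (F4) and the Feynman–Kac formula, $f,\partial_zf,\partial_\tau f$ are bounded in $C^{2+\gamma}$, and (S2) holds. By interpolation, their first time derivatives and first two space derivatives are jointly continuous in $(t,x,z,\tau)$. We have obtained a classical solution.

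For any admissible $\mathbf u$, put $Z_s=z+\int_t^sH(\iota,X_\iota,u_\iota,\tau)\,d\iota$. Itô's formula and (S2) give

$$
(f^{\mathbf u_h}-f)(t,x,z,\tau)=\mathbb E^{\mathbf u}_{t,x}\int_t^{t+h}(\mathcal G^{\mathbf u}f-\mathcal G^{\hat{\mathbf u}}f)(s,X_s,Z_s,\tau)\,ds. \tag{A.9}
$$

Take $h=T-t$ and differentiate in $z$ and $\tau$ at $(0,t)$. All derivatives of $f$ that occur are bounded, and $\mu,\Sigma,H,\partial_\tau H$ are Lipschitz in $v$. With (F1), this yields

$$
\Delta(t):=\sup_x\big(|p^{\mathbf u}-p^{\hat{\mathbf u}}|+|q^{\mathbf u}-q^{\hat{\mathbf u}}|\big)(t,x)\le C\|\mathbf u-\hat{\mathbf u}\|_t. \tag{A.10}
$$

*Step 5: Uniqueness.* Let $\mathbf u$ come from a second fixed point, and put $\phi=V^{\mathbf u}-V^{\hat{\mathbf u}}$. Let $P,\hat P$ be the corresponding triples $(p,DV,D^2V)$. Since $\mathcal H$ is linear in $P$ and $\hat{\mathbf u}$ maximizes $\mathcal H(\cdot\,;\hat P)$, (B3) gives

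$$
0\le\mathcal H(\mathbf u;P)-\mathcal H(\hat{\mathbf u};P)\le\mathcal H(\mathbf u;P-\hat P)-\mathcal H(\hat{\mathbf u};P-\hat P)\le C|P-\hat P|^2. \tag{A.11}
$$

Subtracting the two equations (S1), we obtain (A.5) with $\mathcal L=L^{\hat{\mathbf u}}$. Also $|\mathbf u-\hat{\mathbf u}|\le C(|\mathsf j\phi|+\Delta)$, so (A.10) gives (A.7). By Lemma A.3, $\mathbf u=\hat{\mathbf u}$. Together with Step 3, this proves uniqueness of the equilibrium.

Now let $(V,f)$ be any classical solution, with control $\mathbf u$. Itô's formula gives $f=f^{\mathbf u}$ and then, by (3.1), $V=V^{\mathbf u}$. Theorem 3.2 shows that $\mathbf u$ is an equilibrium. So the solution is the one already found.

*Step 6: Strong solvability in the scalar case.* Let $V=V^{\hat{\mathbf u}}$ and $\phi(t,x)=V(t,x+\eta)-V(t,x)$. By Step 4, $p$ and $q$ are Lipschitz in $x$. So is $\max_v\mathcal H$, for bounded $P$. Hence (A.11) gives (A.5) with $\Delta=|\eta|$. Moreover, $|\mathsf j\phi|\le C|\eta|^\gamma$ and $\|\phi(T,\cdot)\|_{C_b^2}\le C|\eta|$.

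For small $\eta$, (A.6) therefore bounds the difference quotients $\phi/\eta$ in $W^{1,2}_8$, uniformly on unit cylinders. By the parabolic Sobolev embedding, $\partial_{xx}V$ is $5/8$-Hölder in $x$, and so is the closed-loop volatility. A scalar equation with bounded drift and bounded, nondegenerate, $1/2$-Hölder volatility has a unique strong solution (Zvonkin, 1974). ∎

### A.5 Proof of Theorem 3.5

*Part 1.* If $\mathbf u$ is continuous at $(t,x)$, then (3.2), Itô's formula and (S1) give

$$
J(t,x,\mathbf u_h)-V(t,x)=h\big[\mathcal H(\mathbf u(t,x);P)-\mathcal H(\hat{\mathbf u}(t,x);P)\big]+o(h),
$$

where $P=(p,DV,D^2V)(t,x)$. By (B2), the bracket is negative if $\mathbf u(t,x)\ne\hat{\mathbf u}(t,x)$.

*Part 2, sufficiency.* In the two stated cases, $\Phi(z+e^{-\delta(s-\tau)}y)=c_1+c_2\Phi(y)$, where $c_1$ and $c_2>0$ depend only on $(z,s-\tau)$. It follows that $\mathcal G^vf=c_2\mathcal H(v;p,DV,D^2V)$. The integrand in (A.9) is then nonpositive, so $\hat{\mathbf u}$ is strong.

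*Part 2, necessity.* Let $\mathcal R=-\Phi''/\Phi'$. Outside the stated cases, there is $y_0$ with $\mathcal R'(y_0)\neq0$ or $\delta\mathcal R(y_0)\ne0$. Fix $M>|\mathcal R(y_0)|$, and consider the scalar model

$$
U=[-1,1],\quad\mu=0,\quad\Sigma=2+v,\quad H_0(v)=c_0-\tfrac12Mv^2,\quad G_0(x)=y_0+\sin x.
$$

It satisfies (B1)–(B3). A strong equilibrium would agree a.e. with $\hat{\mathbf u}$ and generate the same rewards. It thus suffices to show that $\hat{\mathbf u}$ is not strong. Define

$$
\Xi(s,x,z,\tau)=\partial_v\mathcal G^vf\big|_{v=\hat{\mathbf u}(s,x)}=\partial_{xx}f-M\hat{\mathbf u}(s,x)e^{-\delta(s-\tau)}\partial_zf,
$$

$$
\mathcal N(t,x)=\big[H_0(\hat{\mathbf u}(t,x))\,\partial_z\Xi-\partial_\tau\Xi\big](t,x,0,t).
$$

By Step 4 above, $\partial_z\Xi$ and $\partial_\tau\Xi$ are continuous up to time $T$, and bounded for bounded $z$.

From (S4), $\hat{\mathbf u}(T,0)=v_0:=-\mathcal R(y_0)/M\in(-1,1)$. With $\eta=e^{-\delta(T-\tau)}$,

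$$
\Xi(T,0,z,\tau)=-\eta\,\Phi'(z+\eta y_0)\big[\eta\mathcal R(z+\eta y_0)+Mv_0\big].
$$

The bracket vanishes at $(z,\tau)=(0,T)$, so

$$
\mathcal N(T,0)=\Phi'(y_0)\big[\delta\mathcal R(y_0)-\mathcal R'(y_0)(H_0(v_0)-\delta y_0)\big].
$$

Choose $c_0$ so that this is nonzero. Then fix $t<T$ with $\mathcal N(t,0)\neq0$ and $|\hat{\mathbf u}(t,0)|<1$.

Let $\zeta$ be a smooth cutoff, equal to one near $(t,0)$ and compactly supported in $\{|\hat{\mathbf u}|<1\}$. For small $|\varepsilon|$, the control $\mathbf u=\hat{\mathbf u}+\varepsilon(s-t)^+\zeta$ is admissible. On the support of $\zeta$, the first-order condition gives $\Xi(s,x,0,s)=0$.

Start from $(t,0)$ with $z=0$ and $\tau=t$. Since $Z_s/(s-t)\to H_0(\hat{\mathbf u}(t,0))$, the mean value theorem gives

$$
\frac{\zeta(s,X_s)\,\Xi(s,X_s,Z_s,t)}{s-t}\to\mathcal N(t,0)\quad\text{boundedly as }s\downarrow t.
$$

As $\mathcal G^vf$ is quadratic in $v$, (A.9) yields

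$$
J(t,0,\mathbf u_h)-V(t,0)=\frac{h^3}{3}\Big[\varepsilon\mathcal N(t,0)-\tfrac12Mp(t,0)\varepsilon^2\Big]+o(h^3).
$$

The bracket is positive for small $\varepsilon$ of the appropriate sign. ∎

### A.6 Proof of Theorem 4.1

*Preliminaries.* Fix a continuous $k>0$, and put $\underline N_t=\inf_sN_{t,s}$ and $\overline N_t=\sup_sN_{t,s}$. Every real power of these variables has expectation bounded uniformly in $t$. Also,

$$
d_t\underline N_t\le\mathcal Y_t\le d_t\overline N_t, \tag{A.12}
$$

where $d_t>0$ is the deterministic number obtained by replacing $N$ with $1$ in $\mathcal Y_t$.

Let $\Psi$ be $\Phi$ or a power function. For $z\ge0$, put

$$
F(s,x,z,\tau)=\mathbb E\big[\Psi(z+e^{-\delta(s-\tau)}x^\rho\mathcal Y_s)\big]. \tag{A.13}
$$

This function is smooth in $(x,z)$, with jointly continuous derivatives. By the Markov property, $F(s,x,z,\tau)=\mathbb E[F(s+h,X_{s+h},Z_{s+h},\tau)]$. Apply Itô's formula to $F(s+h,\cdot)$, divide by $h$ and let $h\downarrow0$. The right derivative of $F$ in $s$ equals $-\mathcal G^{(\hat\pi,k)}F$, which is continuous. So $F$ is $C^1$ in $s$ and solves (S2) for the control $(\hat\pi,k)$.

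Define

$$
\mathcal M(t)=\Phi^{-1}\big(\mathbb E[\Phi(\mathcal Y_t)]\big),\qquad \chi[k]=A_1\mathcal M^{1-\theta},
$$

so that $A_0=\mathcal M^\theta$. Evaluate (S2) at $z=0$ and $\tau=s$. The choice $\Psi(y)=y^{\theta-j}$ gives (4.2), and $\Psi=\Phi$ gives

$$
\mathcal M'=\big((1-\rho)\nu+\rho k\big)\mathcal M-k^\rho\chi[k],\qquad\mathcal M(T)=1. \tag{A.14}
$$

The quantity $\chi[k](t)$ does not change when $\mathcal Y_t$ is multiplied by a positive constant. By (A.12), there is therefore a constant $\Lambda$, **independent of $k$**, with $\Lambda^{-1}\le\chi[k]\le\Lambda$.

*Part 1.* For continuous $\chi:[0,T]\to[\Lambda^{-1},\Lambda]$, define

$$
b_\chi(t)=e^{-\nu(T-t)}+\int_t^Te^{-\nu(s-t)}\chi(s)^{\frac1{1-\rho}}ds,\qquad k_\chi=\chi^{\frac1{1-\rho}}/b_\chi. \tag{A.15}
$$

Then $b_\chi'=(\nu-k_\chi)b_\chi$, and all $k_\chi$ take values in one compact subset of $(0,\infty)$. The map $\mathcal T\chi=\chi[k_\chi]$ preserves the class of such $\chi$.

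For $k,\bar k$ with values in that compact set,

$$
|\mathcal Y_t-\bar{\mathcal Y}_t|\le C\overline N_t\int_t^T|k-\bar k|\,ds,\qquad C^{-1}\underline N_t\le\mathcal Y_t,\bar{\mathcal Y}_t\le C\overline N_t.
$$

The mean value theorem gives $|\mathcal T\chi-\mathcal T\bar\chi|(t)\le C\int_t^T|\chi-\bar\chi|\,ds$. A power of $\mathcal T$ is thus a contraction, and $\mathcal T$ has exactly one fixed point.

Equation (4.1) reads $k^{1-\rho}=\chi[k]/\mathcal M$. If $\chi$ is the fixed point and $k=k_\chi$, then $b_\chi^{1-\rho}$ solves the linear equation (A.14). It therefore equals $\mathcal M$, and (4.1) holds.

Conversely, suppose (4.1) holds. By (A.14), $b=\mathcal M^{1/(1-\rho)}$ satisfies $b'=\nu b-\chi[k]^{1/(1-\rho)}$ and $b(T)=1$. So $k=k_{\chi[k]}$, and $\chi[k]$ is the fixed point. This proves existence and uniqueness of $\hat k$, and the formula for the value.

For $V=V^{\hat{\mathbf u}}=\Phi(x^\rho\mathcal M)$ we have

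$$
x\partial_xV=x^{1-\alpha}A_0,\quad x^2\partial_{xx}V=-\alpha x^{1-\alpha}A_0,\quad p=\frac{x^{1-\alpha-\rho}A_1}{\rho},\quad q=\frac{\delta x^{1-\alpha}A_0}{\rho}.
$$

The expression maximized in (S1) is $x^{1-\alpha}\mathfrak h_t(\pi,k)$, where

$$
\mathfrak h_t(\pi,k)=A_0(t)\big(r+\lambda\pi-k-\tfrac12\alpha\sigma^2\pi^2\big)+A_1(t)k^\rho/\rho.
$$

This is strongly concave on compact rectangles, and by (4.1) its maximizer is $\hat{\mathbf u}(t)$. Together with (A.14), this gives (S1). Theorem 3.2, applied with arbitrarily large compact $U$, shows that $\hat{\mathbf u}$ is an equilibrium. It is regular by the argument in Part 1 of Section A.5.

*Part 2.* Let $\mathbf u$ be such an equilibrium. Choose a compact rectangle $U\subset(0,\infty)^2$ containing the ranges of $\mathbf u$ and $\hat{\mathbf u}$. In the variable $\xi=\log x$, the results of Section A.3 apply. Put

$$
\widetilde A_j(t,\xi)=e^{-\rho(\theta-j)\xi}\,\mathbb E^{\mathbf u}_{t,\xi}[Y_t^{\theta-j}],\qquad\Delta(t)=\sup_\xi\sum_{j=0}^1|\widetilde A_j(t,\xi)-A_j(t)|.
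$$

The variable $e^{-\rho\xi}Y_t$ and its reciprocal are at most $C\exp(C\sup_s|\xi_s-\xi|)$, so each $\widetilde A_j$ is bounded. Identity (3.1), for the transform $y^{\theta-j}$, has a source of size $O(e^{\rho(\theta-j)\xi})$. Lemma A.1 therefore gives $\widetilde A_j\in C^\beta$. The same lemma shows that $V^{\mathbf u}$ is continuous. The formulas above for $p,q$ hold for $\mathbf u$, with $\widetilde A_j$ in place of $A_j$.

For $v=(\pi,k)$, set $\mathcal L^v\phi=e^{-(1-\alpha)\xi}L^v(e^{(1-\alpha)\xi}\phi)$ and

$$
g^v=\mathfrak h_t(v)-\mathfrak h_t(\hat{\mathbf u}(t))+\rho^{-1}\big[(\widetilde A_1-A_1)k^\rho-\delta(\widetilde A_0-A_0)\big].
$$

By (F3), there is $\phi\in C^{2+\gamma}$ with $\partial_t\phi+\sup_v\{\mathcal L^v\phi+g^v\}=0$ and $\phi(T,\cdot)=0$. Then $V+e^{(1-\alpha)\xi}\phi$ solves (S1), (S3) with the coefficients $p^{\mathbf u},q^{\mathbf u}$. By Lemma A.2, $\mathbf u$ attains this supremum a.e.

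Comparing with $v=\hat{\mathbf u}(t)$ and using strong concavity, we get $|\mathbf u-\hat{\mathbf u}|^2\le C(|\mathsf j\phi|+\Delta)|\mathbf u-\hat{\mathbf u}|$. Thus

$$
|\mathbf u-\hat{\mathbf u}|\le C(|\mathsf j\phi|+\Delta)\quad\text{a.e.} \tag{A.16}
$$

The supremum minus $\mathcal L^{\hat{\mathbf u}}\phi$ lies between $-C\Delta$ and $C(|\mathsf j\phi||\mathbf u-\hat{\mathbf u}|+\Delta)$. Hence (A.5) holds with $\mathcal L=\mathcal L^{\hat{\mathbf u}}$.

Next take $F$ from (A.13), with $k=\hat k$ and $\Psi(y)=y^{\theta-j}$, $j=0,1$. Apply Itô's formula along $\mathbf u$, starting from $z=0$ and $\tau=t$. As in (A.9),

$$
\widetilde A_j(t,\xi)-A_j(t)=e^{-\rho(\theta-j)\xi}\,\mathbb E^{\mathbf u}_{t,\xi}\int_t^T(\mathcal G^{\mathbf u}F-\mathcal G^{\hat{\mathbf u}}F)\,ds.
$$

Differentiating (A.13) shows that the integrand, including the prefactor, is at most $C\exp(C\sup_s|\xi_s-\xi|)\,|\mathbf u-\hat{\mathbf u}|$ in absolute value. By Cauchy–Schwarz and (F1), $\Delta(t)\le C\|\mathbf u-\hat{\mathbf u}\|_t$. With (A.16), this is (A.7). Lemma A.3 gives $\phi=0$ and $\Delta=0$, so $\mathbf u=\hat{\mathbf u}$ a.e.

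*Part 3.* By (A.13) and the moment bounds, (A.9) holds for $f=f^{\hat{\mathbf u}}$. If $\alpha+\rho=1$, then $\Phi$ is linear and the integrand is nonpositive, as in Section A.5.

In general, write $y=e^{-\delta(s-t)}x^\rho\mathcal Y_s$ and $S=z+y$. Direct differentiation gives

$$
x\partial_xf=\mathbb E[S^{\theta-1}y],\qquad x^2\partial_{xx}f=-\alpha x\partial_xf+(\alpha+\rho-1)\,z\,\mathbb E[S^{\theta-2}y].
$$

Take $\mathbf u=(\pi_s,\hat k(s))$ with $\pi_s=\hat\pi+\varepsilon(s-t)$. Since $\lambda=\alpha\sigma^2\hat\pi$,

$$
\mathcal G^{\mathbf u}f-\mathcal G^{\hat{\mathbf u}}f=-\tfrac12\alpha\sigma^2(\pi_s-\hat\pi)^2\,x\partial_xf+\tfrac12\sigma^2(\pi_s^2-\hat\pi^2)(\alpha+\rho-1)\,z\,\mathbb E[S^{\theta-2}y].
$$

Now $Z_s/(s-t)\to(\hat k(t)x)^\rho$ and $\hat k^\rho A_1=\hat kA_0$. Dominated convergence in (A.9) gives

$$
J(t,x,\mathbf u_h)-V(t,x)=\frac{h^3}{3}\sigma^2x^{1-\alpha}A_0(t)\Big[(\alpha+\rho-1)\hat\pi\hat k(t)\,\varepsilon-\tfrac12\alpha\varepsilon^2\Big]+o(h^3).
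$$

If $\alpha+\rho\neq1$, the bracket is positive for a suitable $\varepsilon$.

*Part 4.* For $t<T$, $\mathcal Y_t$ is a nonconstant continuous functional of the Brownian path, so it is not a.s. constant. Its power means are therefore strictly increasing in their order, and $\mathcal M(t)$ is the mean of order $\theta$. Hence $\chi[\hat k](t)-1$ has the sign of $1-\theta$. By (A.15), so does $b(t)-a(t)$. Finally, $a'=\nu a-1$ gives $\int_t^T(\hat k-1/a)\,ds=\log(b(t)/a(t))$. ∎

### A.7 Proof of Proposition 4.2

The equilibrium moments satisfy (4.1)–(4.2). If they are all $C^i$, then so is $\hat k$, and (4.2) makes them all $C^{i+1}$. Hence they and $\hat k$ are smooth.

Given $k$, substitute $A_1=k^{1-\rho}A_0$ into the equation with $j=0$. This is a homogeneous linear ODE, and it has a smooth positive solution with $A_0(T)=1$. For $j\ge1$, solve the $j$th equation for $A_{j+1}$, which is possible because $(\theta-j)k^\rho\neq0$.

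Near $T$, all these functions coincide with the equilibrium moments, so every terminal condition holds. The last assertion follows from part 2 of Theorem 4.1. ∎

## References

Björk, T., Khapko, M. and Murgoci, A. (2016). Time inconsistent stochastic control in continuous time: theory and examples. arXiv:1612.03650.

Björk, T., Khapko, M. and Murgoci, A. (2021). *Time-Inconsistent Control Theory with Finance Applications.* Springer.

De Gennaro Aquino, L., Desmettre, S., Havrylenko, Y. and Steffensen, M. (2024). Equilibrium control theory for Kihlstrom–Mirman preferences in continuous time. arXiv:2407.16525; revised December 2026.

Ekeland, I. and Pirvu, T. A. (2008). Investment and consumption without commitment. *Mathematics and Financial Economics* 2.

He, X. D. and Jiang, Z. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. *SIAM Journal on Control and Optimization* 59.

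Huang, Y.-J. and Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. *Mathematics of Operations Research* 46.

Kihlstrom, R. (2009). Risk aversion and the elasticity of substitution in general dynamic portfolio theory: consistent planning by forward looking, expected utility maximizing investors. *Journal of Mathematical Economics* 45.

Kihlstrom, R. and Mirman, L. (1974). Risk aversion with many commodities. *Journal of Economic Theory* 8.

Krylov, N. V. (1980). *Controlled Diffusion Processes.* Springer.

Krylov, N. V. (2023). On diffusion processes with drift in $L_{d+1}$. *Potential Analysis*; arXiv:2102.11465.

Krylov, N. V. and Safonov, M. V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 44.

Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society.

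Lei, Q. and Pun, C. S. (2023). Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems. *Journal of Differential Equations* 358.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations.* World Scientific.

Lindensjö, K. (2019). A regular equilibrium solves the extended HJB system. *Operations Research Letters* 47.

Lü, Q., Ma, B. and Wang, H. (2026a). Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

Lü, Q., Ma, B. and Wang, H. (2026b). Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations. arXiv:2612.35173.

Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes.* Springer.

Wang, Z., Yu, X., Zhang, J. and Zhou, Z. (2026). Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.

Yong, J. (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. *Mathematical Control and Related Fields* 2.

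Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Mathematics of the USSR-Sbornik* 22.
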